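\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Continuous-in-time Limit for Bayesian Bandits\\ with More Arms than Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the diffusion scaling, the Bayes-optimal reward of a $K$-armed bandit with horizon $n$ converges to the solution of a Hamilton-Jacobi-Bellman (HJB) equation in $2K$ space variables. Existing results keep $K$ fixed, and grid methods for the equation take time exponential in $K$. This paper removes both restrictions and allows the arms to be correlated. For linear bandits with a normal prior, in any dimension, the distance to the limit is $O((\log K/n)^{1/3})$, and the convergence is uniform over instances if and only if $\log K=o(n)$. For an arbitrary bounded prior and exponential-family rewards, the convergence is uniform whenever $\log K=n^{o(1)}$. It follows that the HJB value, and a policy within $\eps\sqrt n$ of the Bayes-optimal reward, can be computed for each fixed $\eps$ in time quasi-polynomial in $K$ and independent of $n$. The main tool is an exact simulation of any continuous-time policy by slightly more than $n$ ordinary pulls.
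\end{abstract}

\section{Introduction}

Bandit problems, which go back to \citet{thompson} and \citet{robbins}, are the basic model of learning while acting. In most current applications the arms are prices, items or parameter settings. They far outnumber the rounds, and learning is possible only because one arm carries information about the others \citep{lattimore}.

The Bayesian formulation describes this structure by a prior and defines an optimal policy, but backward induction is exponentially expensive. For independent arms there are index policies under geometric discounting \citep{gittins} and constant-factor approximations for a finite horizon \citep{guha}. Both rely on independence.

\citet{zhu} proposed a route that also covers correlated arms. They formally derived an HJB equation for the rescaled optimal reward and used its numerical solution as a policy, at a cost that does not grow with the horizon. Their scheme needs a grid in $2K$ dimensions, and they left open the curse of dimensionality and the passage to infinitely many arms. Behind these lies a more basic question. A continuous-time policy can observe all $K$ arms at once, whereas the actual learner touches at most $n$ of them. When $K\gg n$, does the equation still describe the bandit?

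We show that it does, far beyond $K=n$, and that this fact is what makes the equation tractable. Our contributions are the following.
\begin{itemize}
\item For linear bandits with a normal prior, we prove an error bound that is free of the dimension, and we identify $\log K=o(n)$ as the exact range of validity of the limit (Theorems~\ref{thm:normal} and~\ref{thm:lower}).
\item For arbitrary bounded priors and exponential-family rewards, we prove that a horizon polylogarithmic in $K$ gives any fixed accuracy (Theorem~\ref{thm:general}). The approximation also holds environment by environment (Corollary~\ref{cor:freq}).
\item In both settings, we give a quasi-polynomial approximation scheme for the HJB value and the Bayes-optimal policy (Theorem~\ref{thm:algo}).
\end{itemize}

Diffusion approximations for bandits date to \citet{chernoff}. The closest rigorous result is that of \citet{adusumilli}, who proves convergence of the minimal Bayes risk for a fixed number of arms. \citet{kuang} and \citet{fan} obtain limits of particular policies, and \citet{kobzar} analyze a two-armed problem. The general estimates of \citet{krylov} and \citet{jakobsen} for piecewise constant controls concern a fixed state dimension. In high dimension, \citet{singhvi} compute the Bayes regret for an isotropic normal prior when random candidate arms are redrawn every round, and \citet{manikantan} prove policy-independent limits for the posterior covariance when $\log K=o(d)$. Here the arm set and the prior are arbitrary. Our bounds are a counterpart, for optimally controlled experiments, of the high-dimensional central limit theorem of \citet{cck}. The techniques we borrow are credited where they appear.

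\section{Bayesian Bandits}

An environment is a vector $\theta\in\R^K$, $K\ge2$, drawn once from a prior $\rho$. Let $P^0$ be a distribution with mean $0$ and variance $1$ whose log moment generating function $\psi$ is finite near $0$, and let
\[
P^\eta(dx)=e^{\eta x-\psi(\eta)}P^0(dx).
\]
In round $i\le n$ the learner pulls an arm $A^i$ and receives $X^i\sim P^{\eta}$ with $\eta=\theta_{A^i}/\sqrt n$. The cumulative rewards and pull counts are then sufficient statistics, as assumed by \citet{zhu}, and the scaling is their $f(n)=\sqrt n$. Centered and scaled Bernoulli and Poisson rewards are included. We speak of \emph{normal rewards} when $P^0=\mN(0,1)$. Policies may be randomized. Define
\[
J_n^\pi(\theta)=\frac1{\sqrt n}\,\E_\theta\sum_{i=1}^nX^i,\qquad
J_n^\pi(\rho)=\int J_n^\pi\,d\rho,\qquad
V_n(\rho)=\sup_\pi J_n^\pi(\rho).
\]

We consider two classes of problems, each indexed by a signal strength $B\ge1$.
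\begin{itemize}
\item[(N)] \emph{Normal priors.} Rewards are normal and $\theta_k=\mu_k+\la\phi_k,\nu\ra$, where $\nu\sim\mN(0,I_d)$, $|\mu_k|\le B$ and $|\phi_k|\le B$. The dimension $d$ is arbitrary. Equivalently, $\rho$ is any normal law whose coordinates have means and standard deviations bounded by $B$.
\item[(A)] \emph{Arbitrary priors.} The family $P^\eta$ is any family as above, and $\rho$ is any probability measure on $[-B,B]^K$. We take $n$ large enough that $\psi$ is finite on a neighborhood of $[-2B/\sqrt n,2B/\sqrt n]$.
\end{itemize}
Throughout, $p=\max\{2,\log K\}$. Constants $C$, and those in $O(\cdot)$, depend only on $B$ and $P^0$. Since $\psi'(\eta)=\eta+O(\eta^2)$,
\begin{equation}\label{eq:reward}
J_n^\pi(\theta)=\E_\theta\frac1n\sum_{i=1}^n\theta_{A^i}+O(n^{-1/2}),
\end{equation}
with no error term for normal rewards.

\section{Continuous Limits with Many Arms}

We state the limiting control problem in weak form. Under a reference measure $\P_0$, let $W$ be a $K$-dimensional Brownian motion. A \emph{diffusion policy} is a process $\pi(t)$, $0\le t\le1$, with values in the simplex $\Delta^K$, progressively measurable with respect to $W$ and an independent random seed. Put
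\[
q_k(t)=\int_0^t\pi_k\,d\tau,\qquad s_k(t)=\int_0^t\sqrt{\pi_k}\,dW_k,\qquad
L_t(\theta)=\exp\sum_k\Big(\theta_ks_k(t)-\tfrac12\theta_k^2q_k(t)\Big).
\]
Under $\P_\theta=L_1(\theta)\P_0$, the process $s_k$ has drift $\pi_k\theta_k$. The reward and the value are
\begin{equation}\label{eq:J}
J^\pi(\theta)=\E_0\int_0^1\sum_k\pi_k(t)\theta_kL_t(\theta)\,dt,\qquad
J^\pi(\rho)=\int J^\pi d\rho,\qquad v(\rho)=\sup_\pi J^\pi(\rho).
\end{equation}
This is the control problem of \citet{zhu} with $\hat\sigma=1$. If $\hat\mu_k(s,q)$ is the posterior mean of $\theta_k$, its HJB equation is
\begin{equation}\label{eq:hjb}
\partial_tv+\max_k\Big\{\hat\mu_k+\partial_{q_k}v+\hat\mu_k\partial_{s_k}v+\tfrac12\partial^2_{s_k}v\Big\}=0,\qquad v(1,s,q)=0,
\end{equation}
and $v(\rho)$ is the value at $(0,0,0)$. Our proofs use only \eqref{eq:J}. With normal rewards, an $n$-round policy is a diffusion policy that stays at one vertex of $\Delta^K$ during each round of length $1/n$. In that case $V_n\le v$.

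\subsection{An illustrative example}\label{sec:example}

Let $x\sim\mN(0,I_d)$. There are $d$ \emph{probes}, where probe $j$ measures $x_j$ accurately but has a negative mean. There are also $2^d$ \emph{targets}, one for each $u\in\{\pm1\}^d$, with mean proportional to $\la u,x\ra/\sqrt d$. If $m$ is the posterior mean of $x$, the best target is worth a multiple of $\|m\|_1/\sqrt d$.

A diffusion policy can spread a short time $t$ over all the probes. Each $m_j$ is then of order $\sqrt{t/d}$, so it gains order $\sqrt t$ at a cost of order $t$. An $n$-round policy reaches at most $tn$ probes in that time, and its gain is at most of order $t\sqrt{n/d}$. Thus continuous time can hold a real advantage. The example needs exponentially many arms to turn thinly spread information into reward. The results below show that, under a normal prior, every example does.

\subsection{Linear bandits with normal priors}

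\begin{theorem}\label{thm:normal}
Assume \textup{(N)}, and let $w=\E\max_k\la\phi_k,\nu\ra\le B\sqrt{2\log K}$. Then for all $n$, $K$ and $d$,
\[
0\le v(\rho)-V_n(\rho)\le C\Big(\frac{(1+w)^2}{n}\Big)^{1/3}=O\bigg(\Big(\frac{\log K}{n}\Big)^{1/3}\bigg).
\]
\end{theorem}

The proof is in Appendix~\ref{app:normal}. The next theorem, proved in Appendix~\ref{app:lower}, makes the example precise.

\begin{theorem}\label{thm:lower}
There are absolute constants $B_0,c>0$ such that for all $B\ge B_0$, $K\ge3$ and $n\ge576$, each of the classes \textup{(N)} and \textup{(A)} contains a $K$-armed problem with normal rewards for which
\[
v(\rho)-V_n(\rho)\ge c\min\{1,(\log K)/n\}.
\]
\end{theorem}

Hence, for $B\ge B_0$ and $K=K_n$, the difference $v-V_n$ tends to zero uniformly over (N) if and only if $\log K_n=o(n)$.

\begin{remark}
For an infinite action set, define $v$, $V_n$ and $w$ as suprema over its finite subsets. The bound in terms of $w$ passes to these suprema. The continuous limit therefore exists, with error $O(n^{-1/3})$, for a continuum of arms under any bounded Gaussian process prior.
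\end{remark}

\subsection{Structured bandits with arbitrary priors}

\begin{theorem}\label{thm:general}
Assume \textup{(A)}. For every integer $j\ge1$,
\begin{equation}\label{eq:general}
|v(\rho)-V_n(\rho)|\le C\Big(\frac{(jp^j)^{1/4}}{n^{\alpha}}+\frac{B^j}{\sqrt{j!}}\Big),
\end{equation}
where $\alpha=1/4$ for normal rewards and $\alpha=1/20$ in general.
\end{theorem}

Letting $n\to\infty$ and then $j\to\infty$ shows that the error vanishes uniformly over all priors whenever $\log K=n^{o(1)}$. If $K$ is polynomial in $n$, taking $j$ to be a small multiple of $\log n/\log\log n$ gives a polynomial rate. Uniformity in the prior also has a frequentist consequence.

\begin{corollary}\label{cor:freq}
Let $\eps$ be the right side of \eqref{eq:general}. For every diffusion policy $\pi$ there is an $n$-round policy $\pi'$ with
\[
J_n^{\pi'}(\theta)\ge J^\pi(\theta)-2\eps\qquad\text{for all }\theta\in[-B,B]^K.
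\]
The same holds with the two kinds of policy exchanged. In particular, the rescaled minimax regrets of the two problems over any subset of $[-B,B]^K$ differ by $O(\eps)$.
\end{corollary}

Both results are proved in Appendix~\ref{app:general}.

\section{From diffusion policies to bandit policies}

\subsection{Exact simulation}

Suppose that rewards are normal and $\theta_k=\mu_k+\la\phi_k,\nu\ra$, where $\nu$ has any integrable prior. A \emph{request policy} adaptively makes a bounded number of requests $(k,h)$, with $0<h\le1/n$ and durations $h$ that sum to one. A request earns $h\theta_k$ and is answered by a fresh $\mN(h\theta_k,h)$ variable. Request policies come arbitrarily close to the value $v(\rho)$; see Appendix~\ref{app:sim}.

Algorithm~\ref{alg} answers the requests from a reserve of unused information. The reserve is a vector $U\sim\mN(R\nu,R)$ with a known matrix $R\succ0$. A real pull of arm $k$ adds $\phi_k\phi_k^\top/n$ to $R$, and an answer removes $h\phi_k\phi_k^\top$. A request for one arm can thus be answered from earlier pulls of other arms. The probability of a real pull is chosen to make $R^{-1}$ a supermartingale.

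\begin{algorithm}[h!]
\caption{Exact simulation of a request policy $\pi$}\label{alg}
\begin{algorithmic}
\Require A matrix $\Lambda\succ0$ and an observation $U\sim\mN(\Lambda\nu,\Lambda)$
\State $R\gets\Lambda$
\For{each request $(k,h)$ of $\pi$}
\State $g\gets\phi_k^\top R^{-1}\phi_k$,\quad $a\gets1/n-h$,\quad $\beta\gets\min\{1,\,nh(1+ag)\}$
\If{a fresh coin with success probability $\beta$ succeeds}
\State Pull arm $k$ and receive $X$
\State $R\gets R+\phi_k\phi_k^\top/n$,\quad $U\gets U+\phi_k(X/\sqrt n-\mu_k/n)$
\EndIf
\State $Y\gets h\phi_k^\top R^{-1}U+\zeta$, with a fresh $\zeta\sim\mN(0,\,h-h^2\phi_k^\top R^{-1}\phi_k)$
\State $R\gets R-h\phi_k\phi_k^\top$,\quad $U\gets U-\phi_kY$
\State Return $Y+h\mu_k$ to $\pi$
\EndFor
\end{algorithmic}
\end{algorithm}

The sampling rule adapts the barrier method of \citet{bss} for spectral sparsification, in the randomized online form of \citet{cohen}. The splitting of one normal observation into two independent ones is familiar from selective inference \citep{rasines}.

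\begin{lemma}\label{lem:sim}
Let $D=\max_k\phi_k^\top\Lambda^{-1}\phi_k$. Suppose the initial $U$ is computed from a fixed list of $r\le n$ pulls, or is supplied for free, in which case $r=0$. Let $\pi'$ run Algorithm~\ref{alg} until $n$ pulls have been made in total, and pull arm $1$ in any rounds left over. Then
\[
|J_n^{\pi'}(\rho)-J^\pi(\rho)|\le\Gamma\,\frac{2r+2D+\sqrt{n+D}}{n},\qquad
\Gamma=\E\max_k\big|\E[\theta_k\mid H]\big|,
\]
where $H$ is the complete history of $\pi$.
\end{lemma}

The proof is in Appendix~\ref{app:sim}. The bound involves neither the number of arms nor the number of requests. What remains is to obtain the initial reserve. Under a normal prior, the learner can fabricate one by slightly perturbing the environment, and this gives Theorem~\ref{thm:normal}. In low dimension, the learner can pay for it with real pulls.

\begin{lemma}\label{lem:dim}
Assume \textup{(A)} with normal rewards. If $\rho$ is supported in a linear subspace of dimension $d\ge1$, then $v(\rho)-V_n(\rho)\le C\sqrt{d/n}$.
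\end{lemma}

See Appendix~\ref{app:dim}.

\subsection{Replacing the prior by a sample}

A prior with $M$ atoms has dimension at most $M$. The next lemma shows that every prior behaves like one with few atoms. Its proof expands the likelihood ratio and compares moments, as in the moment-matching method for normal mixtures \citep{cailow}. Adaptivity costs a factor $O(\sqrt{\log K})$ at each order of the expansion.

\begin{lemma}\label{lem:sample}
Let $\hat\rho$ be the empirical measure of $M$ independent draws from a prior $\rho$ on $[-B,B]^K$. For every $j\ge1$,
\[
\E\sup_\pi|J^\pi(\hat\rho)-J^\pi(\rho)|\le C\Big(\sqrt{\frac{jp^j}{M}}+\frac{B^j}{\sqrt{j!}}\Big),
\]
where the supremum is over all diffusion policies.
\end{lemma}

See Appendix~\ref{app:sample}.

\subsection{Changing the reward distribution}

\begin{lemma}\label{lem:family}
In the setting \textup{(A)}, the following hold uniformly in $\theta\in[-B,B]^K$.
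\begin{itemize}
\item[(i)] For every $n$-round policy $\pi'$ there is a diffusion policy $\pi$ with $|J^\pi(\theta)-J_n^{\pi'}(\theta)|\le Cn^{-1/4}$.
\item[(ii)] Let $\pi$ be a policy for $N\le n$ rounds with normal rewards, viewed as a diffusion policy. Repeating each of its pulls $\lfloor n/N\rfloor$ times yields an $n$-round policy $\pi'$ with $|J^\pi(\theta)-J_n^{\pi'}(\theta)|\le CN^{4/3}n^{-1/3}$.
\end{itemize}
\end{lemma}

See Appendix~\ref{app:family}.

\section{Solving the limiting HJB equation}

The convergence theorems can be read in both directions. A bandit with a long horizon is close to \eqref{eq:hjb}, and \eqref{eq:hjb} is close to a bandit whose horizon $N$ is polylogarithmic in $K$. The latter can be solved by searching its decision tree, with no grid in $(s,q)$. We count arithmetic operations and evaluations of elementary functions and of the normal distribution function.

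\begin{theorem}\label{thm:algo}
Let $0<\eps<1/20$. In each case below, a computation that does not involve $n$ returns a number $\hat v$ with $\E|\hat v-v(\rho)|\le C\eps$, together with a decision tree. For every $n\ge n_0$ the tree gives an $n$-round policy $\pi$ with $\E J_n^\pi(\rho)\ge V_n(\rho)-C\eps$. The expectations refer to the randomness of the computation.
\begin{itemize}
\item[(i)] Under \textup{(N)}, given the mean and covariance of $\rho$, the computation is deterministic and takes
\[
(K/\eps)^{O(\eps^{-3}\log K)}
\]
operations, and $n_0=O(\eps^{-4}\log K)$.
\item[(ii)] Under \textup{(A)}, let $j$ be the least positive integer with $B^j/\sqrt{j!}\le\eps$, so that $j=O(\log(1/\eps)/\log\log(1/\eps))$. The computation uses $O(jp^j\eps^{-2})$ independent draws from $\rho$, and no other knowledge of the prior. It takes $\exp(O(\eps^{-5}p^{j+1}))$ operations, and $n_0=(p^j/\eps)^{O(1)}$.
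\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:algo}.

\begin{remark}
Theorem~6 of \citet{zhu} states that the greedy policy solves \eqref{eq:hjb} for independent normal priors, which would make computation unnecessary in that case. The statement does not hold when the diffusion term is present. Take two arms with priors $\mN(-\delta,1)$ and $\mN(0,\delta^4)$. By Doob's inequality, the greedy policy ever leaves the second arm with probability at most $\delta^2$. By Cauchy--Schwarz it earns $O(\delta)$. Pulling the first arm until time $1/2$, and then the arm with the larger posterior mean, earns an amount bounded away from zero as $\delta\to0$.
\end{remark}

\section{Discussion}

We have shown that the HJB equation describes Bayesian bandits whose arms are correlated and vastly outnumber the rounds. Three questions remain open.
\begin{itemize}
\item \textbf{The threshold for arbitrary priors.} For normal priors the condition $\log K=o(n)$ is exact. For arbitrary priors we prove that it is necessary, but we prove sufficiency only for $\log K=n^{o(1)}$.
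\item \textbf{The rate.} For normal priors the worst-case error lies between $\log K/n$ and $(\log K/n)^{1/3}$, up to constants. We do not know the true exponent.
\item \textbf{Polynomial time and stronger signals.} Theorem~\ref{thm:algo} is quasi-polynomial, and its guarantee is additive on the scale $\sqrt n$. Our constants grow polynomially in $B$ under (N), but like $e^{O(B^2)}$ under (A).
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem[Adusumilli(2025)]{adusumilli} K. Adusumilli. Risk and optimal policies in bandit experiments. \emph{Econometrica}, 93, 2025.
\bibitem[Batson et al.(2012)]{bss} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem[Cai and Low(2011)]{cailow} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
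\bibitem[Carlen and Kr\'ee(1991)]{carlen} E. Carlen and P. Kr\'ee. $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.}, 19, 1991.
\bibitem[Chen et al.(2011)]{chen} L. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem[Chernoff(1968)]{chernoff} H. Chernoff. Optimal stochastic control. \emph{Sankhy\=a A}, 30, 1968.
\bibitem[Chernozhukov et al.(2013)]{cck} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41, 2013.
\bibitem[Cohen et al.(2016)]{cohen} M. Cohen, C. Musco and J. Pachocki. Online row sampling. \emph{APPROX/RANDOM}, 2016.
\bibitem[Fan and Glynn(2021)]{fan} L. Fan and P. Glynn. Diffusion approximations for Thompson sampling. arXiv preprint, 2021.
\bibitem[Gittins(1979)]{gittins} J. Gittins. Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. B}, 41, 1979.
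\bibitem[Guha and Munagala(2013)]{guha} S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
\bibitem[Jakobsen et al.(2019)]{jakobsen} E. Jakobsen, A. Picarelli and C. Reisinger. Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems. \emph{Electron. Commun. Probab.}, 24, 2019.
\bibitem[Kobzar and Kohn(2022)]{kobzar} V. Kobzar and R. Kohn. A PDE-based analysis of the symmetric two-armed Bernoulli bandit. arXiv:2202.05767, 2022.
\bibitem[Krylov(1999)]{krylov} N. Krylov. Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies. \emph{Electron. J. Probab.}, 4, 1999.
\bibitem[Kuang and Wager(2024)]{kuang} X. Kuang and S. Wager. Weak signal asymptotics for sequentially randomized experiments. \emph{Management Science}, 70, 2024.
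\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Madan et al.(2019)]{madan} V. Madan, M. Singh, U. Tantipongpipat and W. Xie. Combinatorial algorithms for optimal design. \emph{COLT}, 2019.
\bibitem[Manikantan and Bhattacharjee(2026)]{manikantan} S. Manikantan and A. Bhattacharjee. Adaptive random matrices in Gaussian bandits: spectral universality and selection-induced outliers. arXiv:2609.30321, 2026.
\bibitem[Ob{\l}\'oj(2004)]{obloj} J. Ob{\l}\'oj. The Skorokhod embedding problem and its offspring. \emph{Probab. Surveys}, 1, 2004.
\bibitem[Rasines and Young(2023)]{rasines} D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. \emph{Biometrika}, 110, 2023.
\bibitem[Robbins(1952)]{robbins} H. Robbins. Some aspects of the sequential design of experiments. \emph{Bull. Amer. Math. Soc.}, 58, 1952.
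\bibitem[Singhvi et al.(2026)]{singhvi} P. Singhvi, Y. Zou and A. Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.
\bibitem[Sion(1958)]{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[Thompson(1933)]{thompson} W. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.
\bibitem[Zhu et al.(2022)]{zhu} Y. Zhu, Z. Izzo and L. Ying. Continuous-in-time limit for Bayesian bandits. arXiv preprint, October 2022.
\end{thebibliography}

\newpage
\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

\paragraph{Request policies suffice}
Given a diffusion policy $\pi$, choose adapted $\Delta^K$-valued processes $\pi^{(l)}$, constant on the cells of deterministic grids of mesh at most $1/n$, with $\E_0\int_0^1|\pi^{(l)}-\pi|\,dt\to0$. Then $s(1)$ and $q(1)$ converge in $L^2$, so $L_1(\theta)$ converges in probability. These densities have mean one, so they converge in $L^1$. Since $J^\pi(\theta)=\E_0[L_1(\theta)\sum_k\theta_kq_k(1)]$ and $|J^\pi(\theta)|\le\max_k|\theta_k|$, we get $J^{\pi^{(l)}}(\rho)\to J^\pi(\rho)$.

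On a grid cell of length $\delta$, the increments of the $s_k$ are conditionally independent $\mN(h_k\theta_k,h_k)$ variables, with $h_k=\delta\pi^{(l)}_k$. Given these increments, the path of $W$ on the cell has a law free of $\theta$, and the policy can generate it privately. So $\pi^{(l)}$ is a request policy.

\paragraph{The reserve stays positive definite}
Consider one request and write $\phi=\phi_k$. The matrix $R$ becomes $R+a\phi\phi^\top$ if the coin succeeds, and $R-h\phi\phi^\top$ otherwise. Note that $nh+na=1$. If $hg\ge1$, then $\beta=1$ and $R$ does not decrease. If $hg<1$, both outcomes are positive definite, and
\[
\beta=nh(1+ag),\qquad 1-\beta=na(1-hg).
\]
By the Sherman--Morrison formula, the expected change of $R^{-1}$ is then
\[
\Big(-\frac{\beta a}{1+ag}+\frac{(1-\beta)h}{1-hg}\Big)R^{-1}\phi\phi^\top R^{-1}=0.
\]
In both cases, averaging over the coin,
\begin{equation}\label{eq:super}
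\E R_{\rm new}^{-1}\preceq R^{-1},\qquad nh\le\beta\le nh+hg.
\end{equation}

\paragraph{The simulation is exact}
For the analysis, let the algorithm run to its end even if it needs more than $n$ pulls. We claim that, given $\nu$, the history of $\pi$ and the coins so far, $U\sim\mN(R\nu,R)$. This holds initially. Requests and coins depend only on the conditioning variables and fresh randomness, so they preserve the claim. A real pull adds an independent $\mN(\phi\phi^\top\nu/n,\phi\phi^\top/n)$ vector, so it preserves the claim too.

At the answering step $R-h\phi\phi^\top\succ0$, so the variance of $\zeta$ is positive. The pair $(U,Y)$ is conditionally normal, with
\[
\E Y=h\la\phi,\nu\ra,\qquad \operatorname{Var}Y=h,\qquad\operatorname{Cov}(U,Y)=h\phi.
\]
Hence $U-\phi Y$ is independent of $Y$ and has law $\mN(R_{\rm new}\nu,R_{\rm new})$. This proves the claim, and shows that each answer is $\mN(h\theta_k,h)$ whatever the coins were.

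The joint law of requests, coins and answers is therefore a product of three kinds of transition kernels. A request depends on the past history of $\pi$. A coin depends on the requests so far and the earlier coins. An answer depends on $\nu$ and its request. It follows that $(\nu,H)$ has the same law as in the diffusion problem. Moreover, given $(\nu,H)$, the coins follow the rule of Algorithm~\ref{alg} for a \emph{fixed} sequence of requests. In particular, the pulls are independent of $\nu$ given $H$.

\paragraph{Counting pulls}
Condition on $H$, and denote the requests by $(k_l,h_l)$. By \eqref{eq:super}, $\E[R^{-1}\mid H]\preceq\Lambda^{-1}$ before every request, so $\E[g_l\mid H]\le D$. Thus the numbers $\beta_l-nh_l$ are nonnegative, and their sum has conditional mean at most $D$. If $n_k$ is the number of pulls of arm $k$ made by the algorithm, then
\[
\sum_k\big|\E[n_k\mid H]-nq_k(1)\big|\le D.
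\]
Let $\bar n=\sum_kn_k$. The difference $\bar n-\sum_l\beta_l$ is a sum of martingale differences, with conditional second moment at most $\E[\sum_l\beta_l\mid H]\le n+D$. Hence $\E[\,|\bar n-n|\mid H]\le D+\sqrt{n+D}$.

The pull counts $n'_k$ of $\pi'$ satisfy $\sum_k|n'_k-n_k|\le r+|\bar n+r-n|$. Therefore
\[
\sum_k\big|\E[n'_k\mid H]-nq_k(1)\big|\le2r+2D+\sqrt{n+D}.
\]
By conditional independence,
\[
J_n^{\pi'}(\rho)-J^\pi(\rho)=\E\sum_k\E[\theta_k\mid H]\Big(\frac{\E[n'_k\mid H]}n-q_k(1)\Big),
\]
and the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:normal}}\label{app:normal}

Under any policy, the posterior of $\nu$ is $\mN(m,\Sigma)$, where $\Sigma=(I+Q)^{-1}$ and $Q=\sum_kq_k\phi_k\phi_k^\top$. Hence
\begin{equation}\label{eq:m}
\E|m|^2=\E\tr(I-\Sigma)\le\E\tr Q\le B^2.
\end{equation}
In particular $\Gamma\le B+B^2$ in Lemma~\ref{lem:sim}.

Fix $\lambda>0$ and put $c=(1+\lambda)^{-1/2}$. The learner privately draws $\xi\sim\mN(0,I_d)$ and acts as if the environment were
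\[
\tilde\nu=c(\nu+\sqrt\lambda\,\xi)\sim\mN(0,I_d),\qquad\tilde\theta_k=\mu_k+\la\phi_k,\tilde\nu\ra.
\]
Given $\tilde\nu$, the vector $\xi$ has law $\mN(c\sqrt\lambda\,\tilde\nu,c^2I)$. So $U=\sqrt\lambda\,\xi/c$ has law $\mN(\lambda\tilde\nu,\lambda I)$, and it is a free reserve for $\tilde\nu$ with $\Lambda=\lambda I$. A real reward $X$ of arm $k$ is converted into
\[
\tilde X=c\Big(X-\frac{\mu_k}{\sqrt n}\Big)+\frac{\mu_k+c\sqrt\lambda\la\phi_k,\xi\ra}{\sqrt n}+\sqrt{1-c^2}\,Z,
\]
with a fresh standard normal $Z$. This equals $\tilde\theta_k/\sqrt n$ plus a standard normal variable independent of $\nu$, $\xi$ and the past.

Apply Lemma~\ref{lem:sim} in the environment $\tilde\nu$ to a request policy $\pi$, with $r=0$ and $D\le B^2/\lambda$. The result is a legitimate $n$-round policy for the real problem, and its actions satisfy
\[
\E\frac1n\sum_i\tilde\theta_{A^i}\ge J^\pi(\rho)-(B+B^2)\frac{2D+\sqrt{n+D}}n.
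\]
Next,
\[
\tilde\theta_k-\theta_k=c\sqrt\lambda\la\phi_k,\xi\ra-(1-c)\la\phi_k,\nu\ra.
\]
We have $\E\la\phi_{A^i},\xi\ra\le w$ and $1-c\le\lambda/2$. Applying \eqref{eq:m} to the real history gives $|\E\la\phi_{A^i},\nu\ra|\le B^2$. Taking the supremum over $\pi$,
\[
v-V_n\le\sqrt\lambda\,w+\frac{\lambda B^2}2+(B+B^2)\frac{2B^2/\lambda+\sqrt{n+B^2/\lambda}}n.
\]
With $\lambda=(n(1+w))^{-2/3}$, every term is at most $C((1+w)^2/n)^{1/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $d\le n$ be the largest integer with $d+2^d\le K$, so that $d\ge c\min\{n,\log K\}$. We use $d$ probes and $2^d$ targets, and duplicate an arm to reach $K$ arms. It suffices to prove a gap of order $d/n$. Constants in this appendix are absolute.

View an $n$-round policy as a diffusion policy. Let $T_j$ be its total time on probe $j$, and $T=\sum_jT_j$. Discreteness enters only through the fact that $T_j$ is $0$ or at least $1/n$, which gives
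\begin{equation}\label{eq:grain}
\sum_j\sqrt{T_j}\le\sqrt n\,T.
\end{equation}
For a continuous martingale $M$ started at zero, put $M^*=\sup_{t\le1}|M_t|$. We use the Burkholder--Davis--Gundy bounds $\E M^*\le3\E\la M\ra_1^{1/2}$ and $\E(M^*)^8\le C\E\la M\ra_1^4$.

\paragraph{A normal prior}
Let $x\sim\mN(0,I_d)$, $\gamma=\sqrt{d/n}$, and let $b$ be a large constant. Set
\[
\theta_j=b(x_j-\sqrt b),\qquad\theta_u=\gamma\la u,x\ra/\sqrt d.
\]
Then (N) holds with $B=b^{3/2}$. Under an $n$-round policy, the posterior mean $m_j$ of $x_j$ is a continuous martingale. In the notation of Appendix~\ref{app:normal}, $\Sigma_{jj}\ge1/(1+Q_{jj})$, so
\[
\la m_j\ra_1=1-\Sigma_{jj}\le\min\{1,Q_{jj}\},\qquad Q_{jj}\le b^2T_j+\gamma^2/d.
\]
By \eqref{eq:grain}, the targets earn at most
\[
\frac\gamma{\sqrt d}\sum_j\E m_j^*\le\frac{3\gamma}{\sqrt d}\big(b\sqrt n\,\E T+\gamma\sqrt d\big)=3b\,\E T+3\gamma^2.
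\]
For the probes, use $m_j-\sqrt b\le-\sqrt b/2+(2/\sqrt b)^7(m_j^*)^8$ and $\E(m_j^*)^8\le C\E Q_{jj}$. They earn at most
\[
-\tfrac12b^{3/2}\,\E T+Cb^{-5/2}(b^2\,\E T+\gamma^2).
\]
For large $b$, the two bounds add up to at most $4\gamma^2$. Thus $V_n\le4\gamma^2$.

Now let a diffusion policy spread the time $\delta=576\gamma^2/b^2\le1/2$ evenly over the probes, and then pull the best target. Each $m_j$ is $\mN(0,y/(1+y))$ with $y=b^2\delta/d=576/n\le1$, so $\E|m_j|\ge\sqrt{y/\pi}$. For large $b$,
\[
v\ge\tfrac12\gamma\sqrt{dy/\pi}-b^{3/2}\delta=\Big(\frac{12}{\sqrt\pi}-\frac{576}{\sqrt b}\Big)\gamma^2\ge5\gamma^2.
\]
Hence $v-V_n\ge d/n$.

\paragraph{A bounded prior}
Let $x$ be uniform on $\{\pm1\}^d$, let $b\ge1$ be a large constant, and put $\gamma=\sqrt{d/n}/(6b)$. Set
\[
\theta_j=b(x_j-2),\qquad\theta_u=\gamma\sin\big(\la u,x\ra/\sqrt d\big).
\]
Fix an $n$-round policy. Let $\P$ be the joint law of $x$ and the history, and let $\P'$ be this law when the targets return pure noise. Then $\mathrm{KL}(\P\|\P')\le\gamma^2/2$. The total $G=\frac1n\sum_i\theta_{A^i}\mathbf 1\{A^i\text{ is a target}\}$ lies in $[-\gamma,\gamma]$, so Pinsker's inequality gives $\E G\le\E'G+\gamma^2$. Since $0\le T\le1$ and $\int(\sqrt{d\P}-\sqrt{d\P'})^2\le\mathrm{KL}(\P\|\P')$, we also have $\E'T\le2\E T+\gamma^2$.

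Under $\P'$ the posterior of $x$ is a product measure, whose means satisfy $\la m_j\ra_1\le b^2T_j$. It can be coupled to the uniform measure so that coordinate $j$ differs with probability $|m_j|/2$. Every target has prior mean zero, so its posterior mean is at most $\gamma\|m\|_1/\sqrt d$. By \eqref{eq:grain},
\[
\E'G\le3\gamma b\sqrt{n/d}\;\E'T=\tfrac12\E'T.
\]
The probes earn at most $-b\,\E T$. Therefore $V_n\le\frac32\gamma^2$.

Let a diffusion policy spread the time $\delta=\gamma^2/b$ evenly over the probes, at cost $2\gamma^2$. It then pulls the target $u$ given by the maximum likelihood estimate of $x$. The products $u_jx_j$ are independent signs with mean $a=2\Phi(\gamma\sqrt{b/d})-1$, where $\Phi$ is the normal distribution function. We have $c\gamma\sqrt b\le a\sqrt d\le1/6$, and
\[
\E\sin\frac{\la u,x\ra}{\sqrt d}=\operatorname{Im}\big(\cos d^{-1/2}+\mathrm ia\sin d^{-1/2}\big)^d\ge c'\gamma\sqrt b.
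\]
Indeed, the power has modulus at least $1/2$, and its argument $d\arctan(a\tan d^{-1/2})$ lies between $a\sqrt d/2$ and $2a\sqrt d$. Thus $v\ge(c'\sqrt b/2-2)\gamma^2\ge3\gamma^2$ for large $b$, and $v-V_n\ge d/(36b^2n)$. \qed

\subsection{Proof of Lemma~\ref{lem:dim}}\label{app:dim}

We may assume $n\ge4d$, since $v-V_n\le2B$. A basis of the subspace gives $\theta_k=\la\phi_k,\nu\ra$, where the $\phi_k$ span $\R^d$. Put $r=\lceil\sqrt{nd}\rceil\ge2d$. Among all lists of $r$ arms, with repetitions allowed, choose one that maximizes the determinant of $G=\sum_{l\le r}\phi_{k_l}\phi_{k_l}^\top$.

We use a standard exchange argument from optimal design; see \citet{madan}. Append any arm $k$ to the list. The new matrix $G_+$ has determinant $(1+g)\det G$, where $g=\phi_k^\top G^{-1}\phi_k$. The $r+1$ numbers $\phi^\top G_+^{-1}\phi$ along the new list sum to $d$. Deleting the arm with the smallest one multiplies the determinant by at least $1-d/(r+1)$. By maximality $(1+g)(1-d/(r+1))\le1$, so $g\le d/(r+1-d)\le2d/r$.

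Pull the $r$ listed arms and set $U=\sum_l\phi_{k_l}X^l/\sqrt n$. This is a reserve with $\Lambda=G/n$ and $D\le2nd/r\le2\sqrt{nd}$. Lemma~\ref{lem:sim} with $\Gamma\le B$ gives the result. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

For a word $\omega=(k_1,\dots,k_l)$, write $|\omega|=l$ and $\theta^\omega=\theta_{k_1}\cdots\theta_{k_l}$. Let $\sigma=\hat\rho-\rho$ and
\[
\Delta=\max_{1\le|\omega|\le j}B^{-|\omega|}\Big|\int\theta^\omega\,d\sigma\Big|.
\]
There are at most $2K^j$ such words. By Hoeffding's lemma, $\E\Delta\le\sqrt{2\log(4K^j)/M}\le2\sqrt{jp/M}$. It therefore suffices to prove, for every fixed $\hat\rho$ and every $\pi$, that
\begin{equation}\label{eq:moments}
\Big|\int J^\pi d\sigma\Big|\le C\Big(\Delta\,p^{(j-1)/2}+\frac{B^j}{\sqrt{j!}}\Big).
\end{equation}

\paragraph{Expanding the likelihood ratio}
Work under $\P_0$. The martingale $Z=\sum_k\theta_ks_k$ has $d\la Z\ra\le B^2dt$, and $dL=L\,dZ$. Define
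\[
I_0=1,\qquad I_i=\int_0^\cdot I_{i-1}\,dZ,\qquad R_i=L-\sum_{l<i}I_l.
\]
Then $R_0=L$ and $R_i=\int_0^\cdot R_{i-1}\,dZ$. Since $\E_0L_t^2\le e^{B^2}$, It\^o's isometry gives $\E_0R_j(t)^2\le e^{B^2}B^{2j}t^j/j!$. Dropping $R_j$ from $L$ in \eqref{eq:J} thus changes $\int J^\pi d\sigma$ by at most $2Be^{B^2/2}B^j/\sqrt{j!}$.

\paragraph{The terms of low order}
Put $X_i^\omega(t)=\int\theta^\omega I_i(t,\theta)\,\sigma(d\theta)$. As $I_i$ is a polynomial in $\theta$, the two integrals can be exchanged:
\[
X_i^\omega=\sum_k\int_0^\cdot X_{i-1}^{\omega k}\,ds_k,\qquad
d\la X_i^\omega\ra=\sum_k\pi_k(X_{i-1}^{\omega k})^2dt\le\max_k(X_{i-1}^{\omega k})^2dt.
\]
For $p\ge2$, a continuous martingale started at zero satisfies $\|X_t\|_p\le2\sqrt p\,\|\la X\ra_t^{1/2}\|_p$ \citep{carlen}. Also, the $L^p$ norm of a maximum of $K$ absolute values is at most $K^{1/p}\le e$ times the largest of their norms. With Minkowski's inequality, these give
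\[
\|X_i^\omega(t)\|_p^2\le4e^2p\int_0^t\max_k\|X_{i-1}^{\omega k}(\tau)\|_p^2\,d\tau.
\]
By induction on $i$, for $|\omega|\ge1$ and $|\omega|+i\le j$,
\[
\|X_i^\omega(t)\|_p^2\le\Delta^2B^{2(|\omega|+i)}\frac{(4e^2pt)^i}{i!}.
\]
The contribution of $I_0,\dots,I_{j-1}$ to $|\int J^\pi d\sigma|$ is therefore at most
\[
\sum_{i<j}\int_0^1\E_0\max_k|X_i^k(t)|\,dt\le eB\Delta\,p^{(j-1)/2}\sum_{i\ge0}\frac{(2eB)^i}{\sqrt{i!}}.
\]
The series converges, which proves \eqref{eq:moments}. \qed

\subsection{Proof of Lemma~\ref{lem:family}}\label{app:family}

\paragraph{Part (i)}
We use the randomized Skorokhod embedding \citep[see][]{obloj}. There is a random bounded interval, independent of a Brownian motion, whose exit time $\tau$ and exit position $X$ satisfy $X\sim P^0$ and $\E\tau=1$. Applying the Burkholder--Davis--Gundy inequality given the interval shows $\E\tau^4\le C\E X^8<\infty$.

When $\pi'$ asks for arm $k$, let $\pi$ allocate all its effort to $k$. It watches the increment of $\sqrt n\,s_k$, with time multiplied by $n$, until this process leaves a fresh random interval. The exit position is passed to $\pi'$ as the reward. Round $i$ takes time $\tau_i/n$. After round $n$ the policy uses arm $1$. We run this process for all $n$ rounds, and $\pi$ is its restriction to $[0,1]$.

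In environment $\theta$ the watched process is a Brownian motion with drift $\eta=\theta_k/\sqrt n$. It leaves the interval almost surely, and the stopped path has density $e^{\eta X-\eta^2\tau/2}$ with respect to its driftless law. Let $\P'$ be the law obtained by using the density $e^{\eta X-\psi(\eta)}$ instead, in every round. Under $\P'$ the arms and rewards have exactly the law of the $n$-round bandit.

The second density differs from $1$ by $O(\eta)$ in $L^2$. By Cauchy--Schwarz, given the past, $\E'\tau=1+O(\eta)$ and $\E'\tau^2\le C$. Each round therefore contributes
\[
\tfrac12\eta^2\E'\tau-\psi(\eta)=O(|\eta|^3)
\]
to $\mathrm{KL}(\P'\|\P_\theta)$. By the chain rule and Pinsker's inequality, the two laws are within $Cn^{-1/4}$ in total variation.

The reward $\sum_k\theta_kq_k(1)$ of $\pi$ is bounded by $B$, so we may evaluate it under $\P'$ at a cost $Cn^{-1/4}$. It differs from $\frac1n\sum_i\theta_{A^i}$ by at most
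\[
\Big|\frac1n\sum_i\theta_{A^i}(\tau_i-1)\Big|+B\Big|\frac1n\sum_i(\tau_i-1)\Big|.
\]
The conditional moment bounds show that this has $\P'$-expectation $O(n^{-1/2})$. Now apply \eqref{eq:reward}.

\paragraph{Part (ii)}
Let $\ell=\lfloor n/N\rfloor$. When $\pi$ asks for arm $k$, pull it $\ell$ times, and let $S$ be the sum of the rewards divided by $\sqrt\ell$. Its mean is $\theta_k/\sqrt N+O(\ell^{-1/2})$ and its variance is $1+O(n^{-1/2})$.

For independent copies of a standardized variable $Y$, the normalized sum of $\ell$ terms is within $C\E|Y|^3/\sqrt\ell$ of the standard normal law in the $1$-Wasserstein distance \citep{chen}. So $S$ can be coupled with $S'\sim\mN(\theta_k/\sqrt N,1)$ such that $\E|S-S'|\le C\ell^{-1/2}$.

Pass $S+\delta Z$ to $\pi$, where $Z$ is a fresh standard normal variable and $\delta=\ell^{-1/6}$. In total variation, this is within $C\ell^{-1/2}/\delta$ of $S'+\delta Z$, which is within $C\delta^2$ of $S'$. Summing over the $N$ blocks, the law of the arm sequence is within $CN\ell^{-1/3}$ of its law under $\pi$. Fewer than $N$ rounds are left over. They are played arbitrarily, which changes the reward by $O(N/n)$. Since $\ell\ge n/(2N)$, the claim follows from \eqref{eq:reward}. \qed

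\subsection{Proof of Theorem~\ref{thm:general} and Corollary~\ref{cor:freq}}\label{app:general}

First let the rewards be normal, and let $\hat\rho$ be as in Lemma~\ref{lem:sample}. For a fixed policy $J^\pi(\rho)=\E J^\pi(\hat\rho)$, so $v(\rho)\le\E v(\hat\rho)$. The support of $\hat\rho$ spans at most $M$ dimensions. By Lemma~\ref{lem:dim}, and then Lemma~\ref{lem:sample} applied to $n$-round policies,
\[
v(\rho)\le\E V_n(\hat\rho)+C\sqrt{\frac Mn}\le V_n(\rho)+C\Big(\sqrt{\frac Mn}+\sqrt{\frac{jp^j}M}+\frac{B^j}{\sqrt{j!}}\Big).
\]
Take $M=\lceil\sqrt{njp^j}\rceil$ and recall that $V_n\le v$. This gives \eqref{eq:general} with $\alpha=1/4$.

For general rewards, Lemma~\ref{lem:family}(i) gives $V_n\le v+Cn^{-1/4}$. In the other direction, apply the normal case at horizon $N=\lceil n^{1/5}\rceil$ and then Lemma~\ref{lem:family}(ii). The added error is $O(n^{-1/15})$, and $N^{-1/4}\le n^{-1/20}$. This proves the theorem.

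For the corollary, $J^\pi$ and $J_n^{\pi'}$ are continuous in $\theta$, because the likelihood ratios are continuous in $L^1$. By randomization, the functions $J_n^{\pi'}$ form a convex set. The priors on the cube form a weakly compact convex set. The minimax theorem of \citet{sion} allows the two optimizations of a separately continuous bilinear function over convex sets to be exchanged when one set is compact. Hence
\[
\sup_{\pi'}\min_\theta\big(J_n^{\pi'}(\theta)-J^\pi(\theta)\big)=\min_\rho\big(V_n(\rho)-J^\pi(\rho)\big)\ge-\eps.
\]
The argument with the roles exchanged is identical. \qed

\subsection{Proof of Theorem~\ref{thm:algo}}\label{app:algo}

For $0<\delta<1$, partition $\R$ into intervals of length at most $\delta$ covering $[-1/\delta,1/\delta]$, and the two tails. There are $O(\delta^{-2})$ cells. If $Z\sim\mN(0,1)$ and $\hat Z=\E[Z\mid\text{cell of }Z]$, then $\E(Z-\hat Z)^2\le C\delta^2$.

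\paragraph{Part (i)}
We may take $d\le K$. Let $N=\lceil p/\eps^3\rceil$, so that $0\le v-V_N\le C\eps$ by Theorem~\ref{thm:normal}. In the $N$-round problem the posterior mean evolves as
\[
m_i=m_{i-1}+g_iZ_i,\qquad g_i=\frac{\Sigma_{i-1}\phi_{A^i}}{(N+\phi_{A^i}^\top\Sigma_{i-1}\phi_{A^i})^{1/2}}.
\]
Here the innovation $Z_i$ is observable, standard normal and independent of the past. The vector $g_i$ depends only on $A^1,\dots,A^i$, and $|g_i|^2\le B^2/N$.

Take $\delta=\eps$ and put $\hat m_i=\sum_{l\le i}g_l\hat Z_l$. Let $\hat v$ be the optimal value when round $i$ earns $(\mu_{A^i}+\la\phi_{A^i},\hat m_{i-1}\ra)/N$. These rewards depend only on the arms and the cells of the innovations. So $\hat v$ is attained by a policy that sees only the cells, and is found by backward induction on a tree of size $(CK/\eps^2)^N$. Under every policy, $m_i-\hat m_i$ is a martingale with $\E|m_i-\hat m_i|^2\le C\eps^2$. The true and modified rewards of every policy thus differ by at most $C\eps$. Hence $|\hat v-V_N|\le C\eps$, and the computed policy earns at least $v-C\eps$.

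For $n\ge n_0=N/\eps$, repeat each of its pulls $\ell=\lceil n/N\rceil$ times, stopping at round $n$. A block sum multiplied by $\sqrt n/(\ell\sqrt N)$ has mean $\theta_k/\sqrt N$ and variance at most one. Adding noise reproduces the $N$-round observation exactly. The blocks have weights at most $1/N+1/n$ that sum to one, so the weights are within $2N/n$ of uniform in $\ell^1$. By \eqref{eq:m}, $|\E\theta_{A^i}|\le B+B^2$. The policy therefore earns at least $v-C\eps\ge V_n-C\eps$.

\paragraph{Part (ii)}
Let $M=\lceil jp^j/\eps^2\rceil$ and $N=\lceil M/\eps^2\rceil$. Draw $\hat\rho$ as in Lemma~\ref{lem:sample}, and consider the $N$-round problem with normal rewards and prior $\hat\rho$. Take $\delta=\eps/N$. By backward induction, compute the best policy $\hat\pi$ that sees only the cell of each reward, and let $\hat v$ be its value. The tree has $(CKN^2/\eps^2)^N$ nodes, each carrying $M$ posterior weights. This takes $\exp(O(\eps^{-5}p^{j+1}))$ operations.

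Seeing only the cells loses at most $C\eps$. Indeed, a learner who sees the cell of $X\sim\mN(a,1)$, with $|a|\le B$, can redraw $X$ from $\mN(0,1)$ conditioned on that cell. Let $f(z)=e^{az-a^2/2}$, and let $Z'$ be a conditionally independent copy of $Z$ given its cell. The redrawn variable differs from $X$ in total variation by at most
\[
\E|f(Z)-f(Z')|\le|a|\,\E\big[|Z-Z'|\,(f(Z)+f(Z'))\big]\le C\delta.
\]
Over $N$ rounds this adds up to $C\eps$.

With Lemma~\ref{lem:dim}, we obtain $|\hat v-v(\hat\rho)|\le C\eps$. Lemma~\ref{lem:sample} then gives $\E|\hat v-v(\rho)|\le C\eps$ and $\E J^{\hat\pi}(\rho)\ge v(\rho)-C\eps$. For $n\ge n_0=N^4/\eps^3$, Lemma~\ref{lem:family}(ii) converts $\hat\pi$ into an $n$-round policy at a further loss of $C\eps$, and Lemma~\ref{lem:family}(i) gives $v(\rho)\ge V_n(\rho)-C\eps$. \qed

\end{document}
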